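# The Revenue Value of Gaps in a Type Space: Tight Bounds for Efficient Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

With finitely many allocations and connected type spaces, no efficient, incentive compatible, and individually rational mechanism charges more than the weakest-type mechanism. Prasad, Balcan, and Sandholm recently found the optimal such mechanism for disconnected type spaces. We ask how much more it can charge when the gaps in the type space are small.

Consider an agent whose value is linear in $d$ quantities, with quantities and unit values in $[0,1]$. Suppose any two of her types are joined by at most $K$ steps of size at most $\delta$. Over all markets with finitely many allocations, the largest possible extra payment is, up to factors depending only on $d$,
$$\delta\quad(d=1),\qquad \min\Big\{\delta\sqrt K,\ \frac1{\log^2(1/\delta)}\Big\}\quad(d=2),\qquad \min\{\delta K^{1-1/d},\ 1\}\quad(d\ge3).$$
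The lower bounds hold in two-bidder auctions with sufficiently many units of each good. Under Bayesian incentive compatibility with independent types, the same bounds are tight already for $d$ indivisible items, where deterministic dominant-strategy mechanisms gain only $O_d(\delta)$. The Bayesian weakest-type mechanism is optimal on every connected type space in this model if and only if $d\le2$.

## 1 Introduction

A seller who must allocate efficiently, such as a government selling spectrum, can influence revenue only through prices. How much freedom the seller has depends on the agents' *type spaces*, the sets of valuations considered possible before bidding starts.

With finitely many allocations and connected type spaces, the answer is classical. Incentive compatibility forces Groves payments [7, 9]. The largest individually rational Groves payments are those of the *weakest-type (WT) mechanism* [11, 1]. Prasad, Balcan, and Sandholm [16] showed that disconnected type spaces permit higher payments, and characterized the highest ones by shortest paths. One of their motivating examples is click-box bidding, in which bids move in fixed increments [4].

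Their characterization does not say how large the improvement can be. Every type space on a grid is disconnected, even when the increment is one cent. One might expect a type space that can be traversed one cent at a time to behave like a connected one, so that WT loses about a cent.

In this paper we show that this expectation is right for one good and wrong for two or more. We determine the worst-case improvement over WT, up to constant factors, for every fixed number of goods with linear values.

### 1.1 Our Contributions

We call the amount an agent pays beyond her WT payment the *premium*. Section 2 sets up the model, in which the agent's value is linear in $d$ bounded quantities. Section 3 gives a small auction in which premiums accumulate along a winding type space.

Section 4 proves our main result, Theorem 1. It gives the worst-case premium in terms of the gap size $\delta$ and the number $K$ of steps needed to join two types. The worst case ranges over markets with any finite number of allocations. The theorem has three consequences.

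- If $K$ is of order $1/\delta$, as it is for a full grid, the worst-case premium has order $\delta^{1/d}$.
- With two goods, the premium tends to zero with $\delta$ whatever the shape of the type space. The worst-case rate is only $1/\log^2(1/\delta)$.
- With $d\ge3$ goods, the premium can remain a constant fraction of welfare as $\delta\to0$. Order $\delta^{-d/(d-1)}$ types are necessary and sufficient for a constant premium.

The upper bounds do not use efficiency. They are approximate revenue equivalence theorems for arbitrary allocation rules.

Section 5 treats Bayesian incentive compatibility with independent types. There the same rates occur with one copy of each item. This separates Bayesian from dominant-strategy efficient mechanisms, which earn the same optimal revenue on convex type spaces under interim individual rationality [11].

### 1.2 Related Work

**Weakest Types and Revenue Equivalence.** The closest work is [16]. Its two graphs give a premium bound that is linear in the number of allocations or components (Proposition 1 below). Heydenreich et al. [8] characterize revenue equivalence through graph distances, and Kos and Messner [10] describe extremal transfers on arbitrary type spaces. These results describe the feasible payments of a given instance. We bound their spread over all instances.

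Krishna and Perry [11] and Williams [18] reduce efficient Bayesian mechanisms to Groves mechanisms under convexity or smoothness assumptions. For lotteries over finitely many outcomes, Chung and Olszewski [3] prove revenue equivalence under a condition stronger than connectedness. Ford [6] studies the analogous uniqueness and near-uniqueness questions for optimal transport potentials. We know of no earlier statement of the bounds in Theorem 1.

**Critical Values and Space-Filling Curves.** Whitney [17] constructed a function that is not constant on a connected set of critical points; see also Norton [13]. Our lower bounds adapt his pattern of blocks and bridges, using the ordering of Peano's curve [15]. The new ingredient is to choose the gap widths and the competing bids separately at every scale, which makes the bounds tight. The connected example in Section 5.2 is Whitney's idea in auction form.

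In the plane, Sard-type theorems exclude such examples for $C^{1,1}$ functions [2] and for differences of convex functions [14]. Yomdin [19] developed quantitative versions of Sard's theorem, and a recent preprint [20] restricts the gap lengths of Cantor sets of critical values. Lemma 2 is a result of this kind. We prove it directly and do not claim that it is beyond the reach of those methods.

We also use Minty's change of variables [12]. The counting in Section 4.1 is in the spirit of Few's bound on short paths through points in a cube [5].

## 2 Problem Formulation, Mechanism Design Background, and Elementary Bounds

There is a finite set $\Gamma$ of allocations, and agents have quasilinear utilities. The mechanism selects a welfare-maximizing allocation $\alpha^{\mathrm{eff}}$ using a fixed tie-breaking rule. Dominant-strategy constraints apply separately to each agent and each profile of the other agents' types. We therefore fix one agent and one such profile, and drop them from the notation.

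**Type Spaces.** The agent has *$d$ parameters* if her value for $\alpha$ is $\theta\cdot\chi(\alpha)$. Here $\chi:\Gamma\to[0,1]^d$ is public and her type $\theta$ lies in $\Theta\subseteq[0,1]^d$. For example, $\chi_j(\alpha)$ may be her share of good $j$. Every bounded nonnegative family of valuations has this form, after scaling, with $d=|\Gamma|$. The other agents' valuations are arbitrary, and $\Theta$ may depend on them.

A *$\delta$-chain* is a finite sequence in $\Theta$ whose consecutive terms differ by at most $\delta$ in every coordinate. The type space is *$(\delta,K)$-linked* if any two types are joined by a $\delta$-chain of at most $K$ steps. We allow $K=\infty$, meaning that chains of any finite length may be used. A connected type space is $(\delta,\infty)$-linked for every $\delta>0$.

**Incentive Compatibility and Individual Rationality.** Let $x(\theta)=\chi(\alpha^{\mathrm{eff}}(\theta))$. A pricing rule $p$ gives utility $u(\theta)=\theta\cdot x(\theta)-p(\theta)$. It is *individually rational (IR)* if $u\ge0$. It is *incentive compatible (IC)* if
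$$u(\theta')-u(\theta)\ge x(\theta)\cdot(\theta'-\theta)\qquad\text{for all }\theta,\theta'\in\Theta.\tag{1}$$

**Weakest Types and Premiums.** Let $w(\theta)$ be the maximum welfare. WT is the IC and IR rule with utility $u^{\mathrm{WT}}(\theta)=w(\theta)-\inf_\Theta w$. The *premium* of $p$ is
$$g=p-p^{\mathrm{WT}}=u^{\mathrm{WT}}-u.$$

Let $\operatorname{loss}(\theta,\theta')$ be the welfare lost when type $\theta$ reports $\theta'$. Under WT this is also the agent's own loss. Hence $p$ is IC and IR exactly when
$$g(\theta)-g(\theta')\le\operatorname{loss}(\theta,\theta')\quad\text{and}\quad g(\theta)\le u^{\mathrm{WT}}(\theta)\qquad\text{for all }\theta,\theta'.\tag{2}$$
The optimal efficient mechanism of [16] corresponds to the pointwise largest solution of (2).

Define $G_d(\delta,K)$ as the supremum of $g(\theta)$ over all markets, all $(\delta,K)$-linked type spaces with $d$ parameters, all IC and IR rules, and all types $\theta$. We write $\operatorname{osc}g=\sup g-\inf g$. Norms are Euclidean and logarithms have base 2.

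### 2.1 Elementary Bounds on the Premium

**Lemma 1.** *If $p$ is IC, then*
$$|g(\theta')-g(\theta)|\le(x(\theta')-x(\theta))\cdot(\theta'-\theta).\tag{3}$$
*If $p$ is also IR, then $\sup g\le\operatorname{osc}g$.*

*Proof.* By (1), the increments of both $u$ and $u^{\mathrm{WT}}$ from $\theta$ to $\theta'$ lie between $x(\theta)\cdot(\theta'-\theta)$ and $x(\theta')\cdot(\theta'-\theta)$. This gives (3). IR gives $\inf g\le\inf u^{\mathrm{WT}}=0$. ∎

**Proposition 1.** *Let $\Theta$ be $(\delta,\infty)$-linked. Let $N$ be the smaller of the number of values of $x$ and the number of connected components of $\Theta$. Every IC rule has $\operatorname{osc}g\le(N-1)d\delta$.*

*Proof.* By (3), $g$ is continuous, and types with the same $x$ have the same $g$. Thus $g$ has finite range and is constant on each component, so it takes at most $N$ values. One step of a chain changes $g$ by at most $d\delta$. Consecutive values in its range therefore differ by at most $d\delta$. ∎

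## 3 Example Illustrating the Accumulation of Small Gaps

In this section values are in dollars and are not normalized. There are two goods, with two units of each. Bidder 2 is additive across goods. Her marginal values are $1.5$ and $0.5$ for the first good, and $7.5$ and $2.5$ for the second. Bidder 1 has integer per-unit values $(\theta_1,\theta_2)$. At type $(2,10)$ she wins everything.

Suppose first that her type space is the full grid $\{0,1,2\}\times\{0,\dots,10\}$. WT charges type $(2,10)$ a total of $12$. The optimal rule rounds each of the four unit prices up to an integer and charges $14$.

Now keep only the 17 grid points on the path
$$(0,0)\to(2,0)\to(2,5)\to(0,5)\to(0,10)\to(2,10).$$
The path can still be traversed one dollar at a time, and WT still charges $12$. Eight of its unit steps change the allocation. Each of these has loss $1/2$ and the others have loss zero, so the premium is at most $4$.

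Let $I(\theta)$ count the allocation changes on the path up to $\theta$. A direct check shows that $g=I/2$ satisfies (2). For instance, type $(0,5)$ could save $2.5$ in premium by reporting $(0,0)$, but that report has loss $2.5$. The optimal rule therefore charges type $(2,10)$ a total of $16$.

The seller collects a premium whenever the path crosses a competing bid, in either direction. The total is limited by how often a path can do this without creating a profitable shortcut.

## 4 Tight Bounds on the Premium of the Optimal Efficient Mechanism

**Theorem 1.** *For every $d\ge1$ there are constants $c_d,C_d>0$ such that, for all $0<\delta\le1/2$ and $K\in\{1,2,\dots,\infty\}$,*
$$c_d\,\Phi_d(\delta,K)\le G_d(\delta,K)\le C_d\,\Phi_d(\delta,K),$$
*where*
$$\Phi_d(\delta,K)=\begin{cases}\delta,&d=1,\\ \min\{\delta\sqrt K,\ \log^{-2}(1/\delta)\},&d=2,\\ \min\{\delta K^{1-1/d},\ 1\},&d\ge3.\end{cases}$$
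*The lower bound holds in a two-bidder multi-unit auction of $d$ goods, with a number of units that depends on $\delta$ and $K$. In that auction $\Theta$ is a path of at most $K$ steps in the grid $\delta\mathbb Z^d$.*

Lemma 1 gives $G_d\le d$. The remaining upper bounds follow from Lemma 1 and Theorems 2 and 3 below. Section 4.3 proves the lower bound.

The proofs of Theorems 2 and 3 use only that $g$ is the difference of two functions satisfying (1) for the same map $x:\Theta\to[0,1]^d$. In particular, $x$ may take infinitely many values.

### 4.1 Upper Bound in Terms of Chain Length

Summing (3) along a chain gives only $d\delta K$. To improve this, we join consecutive allocations by segments and take a shortcut whenever two segments pass close to each other.

**Theorem 2.** *If $p$ is IC and $\theta_0,\dots,\theta_K$ is a $\delta$-chain with $K\ge1$, then*
$$|g(\theta_K)-g(\theta_0)|\le6d\,\delta K^{1-1/d}.$$

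*Proof.* Write $x_k=x(\theta_k)$. For $k<K$, let $S_k$ be the segment $[x_k,x_{k+1}]$ and put
$$e_k=(x_{k+1}-x_k)\cdot(\theta_{k+1}-\theta_k).$$
By (3), $e_k\ge0$. Put $S_K=\{x_K\}$ and $e_K=0$.

Any $u$ satisfying (1) obeys, for all $k,l$ and all $y\in S_k$,
$$u(\theta_l)-u(\theta_k)\ge y\cdot(\theta_l-\theta_k)-e_k.$$
For $y=x_k$ this follows from (1). For $y=x_{k+1}$, add (1) for the pairs $(\theta_k,\theta_{k+1})$ and $(\theta_{k+1},\theta_l)$. Other points $y$ are convex combinations of these two.

Exchanging $k$ and $l$ gives an upper bound on the same increment. Both bounds apply to $u$ and to $u^{\mathrm{WT}}$. So for $y\in S_k$ and $y'\in S_l$,
$$|g(\theta_l)-g(\theta_k)|\le(y'-y)\cdot(\theta_l-\theta_k)+e_k+e_l.\tag{4}$$

Let $b=\lfloor K^{1/d}\rfloor$ and partition $[0,1]^d$ into $b^d$ cubical cells of side $1/b$. Set $k_0=0$. While $k_m<K$, let $k_{m+1}$ be the largest index whose segment meets a cell that $S_{k_m}$ meets. Consecutive segments intersect, so $k_{m+1}>k_m$ and the sequence ends at $K$.

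By maximality, a cell met by $S_{k_m}$ is not met by $S_{k_{m'}}$ for any $m'\ge m+2$. Each cell therefore meets at most two selected segments. A segment $S_k$ meeting $n$ cells has extent at most $n/b$ in every coordinate, so $e_k\le d\delta n/b$. Hence
$$\sum_m e_{k_m}\le2d\delta b^{d-1}.$$

Apply (4) to each pair $k_m,k_{m+1}$, with $y$ and $y'$ in a common cell. The inner product in (4) is then at most $d\delta(k_{m+1}-k_m)/b$. Summing gives
$$|g(\theta_K)-g(\theta_0)|\le\frac{d\delta K}{b}+4d\delta b^{d-1}.$$
The result follows from $K^{1/d}/2\le b\le K^{1/d}$. ∎

### 4.2 Upper Bound for Two Parameters

With two parameters there is also a bound that holds for chains of any length. It rests on the following area estimate. We have not optimized the constant.

**Lemma 2.** *Let $0<\delta\le1/2$, let $Z\subset[0,2]^2$ be finite, and let $g:Z\to\mathbb R$ satisfy*
$$|g(z)-g(z')|\le\tfrac14\|z-z'\|^2.$$
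*Suppose $0\le\lambda\le2$ and every point of $[0,\lambda]$ is within $\delta$ of $g(Z)$. Then $\lambda\le2^{25}/\log^2(1/\delta)$.*

*Proof.* Since $\sqrt\delta\log^2(1/\delta)\le5$, we may assume $\lambda\ge8\sqrt\delta$.

*Step 1: extending $g$.* For $y\in\mathbb R^2$ define
$$\rho(y)=\operatorname{dist}(y,Z),\qquad f(y)=\min_{z\in Z}\big\{g(z)+\tfrac12\|y-z\|^2\big\}.$$
Then $f$ is locally Lipschitz and equals $g$ on $Z$.

Let $s$ be the distance from $y$ to a minimizing $z$. Comparing that minimizer with a point of $Z$ nearest to $y$ gives
$$\tfrac12s^2\le\tfrac12\rho^2+\tfrac14(s+\rho)^2,$$
and so $s\le3\rho$. Thus $\|\nabla f\|\le3\rho$ almost everywhere. In particular,
$$|f(y)-g(z)|\le\tfrac32\|y-z\|^2\qquad(z\in Z).\tag{5}$$

*Step 2: an estimate at one scale.* For $t\in\mathbb R$ and $r>0$, let
$$A(t,r)=\operatorname{area}\{\rho\le r,\ |f-t|\le r^2\}.$$
Put $\psi(s)=\min\{1,\max\{0,2-s\}\}$ and $\eta=\psi(\rho/r)\,\psi(|f-t|/r^2)$. The function $\eta$ is Lipschitz, has compact support, and equals 1 on the set defining $A(t,r)$.

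The gradient of the first factor has norm at most $1/r$ and vanishes where $\rho<r$, so its norm is at most $\rho/r^2$. The gradient of the second factor has norm at most $3\rho/r^2$. The planar Sobolev inequality $(\int\eta^2)^{1/2}\le\frac12\int\|\nabla\eta\|$ gives
$$\sqrt{A(t,r)}\le\frac2{r^2}\int_{\{\rho\le2r,\ |f-t|\le2r^2\}}\rho.\tag{6}$$

*Step 3: summing over scales.* Let $r_k=2^{k+1}\sqrt\delta$. For each $k\ge0$ with $r_k^2\le\lambda/2$, define
$$B_k=\inf\big\{A(t,r_k)/r_k^2:\ r_k^2\le t\le\lambda-r_k^2\big\}.$$
Our assumption on $\lambda$ ensures that $B_0$ is defined.

For $t\in[0,\lambda]$, choose $z\in Z$ with $|g(z)-t|\le\delta=r_0^2/4$. By (5), the disk of radius $r_0/2$ about $z$ lies in the set defining $A(t,r_0)$. Hence $B_0\ge\pi/4$.

Now fix $k\ge1$ and $t_0\in[r_k^2,\lambda-r_k^2]$. Let $J$ be the interval of length $r_k^2$ centered at $t_0$, and let $E$ be the set defining $A(t_0,r_k)$. For $j<k$ we have $J\subseteq[r_j^2,\lambda-r_j^2]$.

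When $r=r_j$ and $t\in J$, the domain of integration in (6) lies in $E$. A given point belongs to that domain for a set of $t$ of length at most $4r_j^2$. Dividing (6) by $r_j$ and integrating over $t\in J$ therefore yields
$$r_k^2\sqrt{B_j}\le8\int_E\frac{\rho}{r_j}\,\mathbf 1[\rho\le2r_j].$$
The $r_j$ double at each step, so $\sum_j(\rho/r_j)\mathbf 1[\rho\le2r_j]\le4$ pointwise. Summing over $j<k$ and taking the infimum over $t_0$ gives
$$B_k\ge\frac1{32}\sum_{j<k}\sqrt{B_j}.$$
It follows by induction that $\sqrt{B_k}\ge(k+1)/128$, because $k(k+1)/2\ge(k+1)^2/4$ for $k\ge1$.

*Step 4: comparing with the available area.* Take the largest $k$ with $r_k^2\le\lambda/2$. Then $\lambda/8<r_k^2\le1$, so the set defining $A(\lambda/2,r_k)$ lies in $[-1,3]^2$. Thus
$$16\ge r_k^2B_k\ge\frac{\lambda(k+1)^2}{8\cdot128^2}.$$
Maximality also gives $4^{k+2}\delta>\lambda/2\ge4\sqrt\delta$, so $k+1>\frac14\log(1/\delta)$. These two inequalities prove the lemma. ∎

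**Theorem 3.** *If $d=2$, $0<\delta\le1/2$, and $\Theta$ is $(\delta,\infty)$-linked, then every IC rule satisfies $\operatorname{osc}g\le2^{25}/\log^2(1/\delta)$.*

*Proof.* Join any two types by a $\delta$-chain $(\theta_k)$ and put $z_k=\theta_k+x(\theta_k)\in[0,2]^2$. By (3) and the inequality $a\cdot b\le\|a+b\|^2/4$,
$$|g(\theta_k)-g(\theta_l)|\le\tfrac14\|z_k-z_l\|^2.$$
So $g$ is a well-defined function of $z_k$ and satisfies the first hypothesis of Lemma 2.

By (3), the values of $g$ at the two ends of the chain differ by some $\lambda\le2$, and each step changes $g$ by at most $2\delta$. Every number between the two end values is therefore within $\delta$ of some $g(\theta_k)$. Subtract the smaller end value and apply Lemma 2. ∎

### 4.3 Matching Lower Bounds

**The Auction.** Let $\mu$ be a multiset of $q$ numbers from $\{\frac12,\frac32,\frac52,\dots\}$, which we call *thresholds*. Each of the $d$ goods is divided into $q$ equal units. Bidder 2 is additive across goods. Her marginal values for each good are $\delta t/q$ for $t\in\mu$, in decreasing order.

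Bidder 1 has type $\delta z$ for a nonnegative integer vector $z$, so she values each unit of good $j$ at $\delta z_j/q$. The efficient allocation gives her one unit of good $j$ for every threshold below $z_j$. There are no ties, and
$$\operatorname{loss}(\delta z,\delta z')=\frac\delta qD(z,z'),\qquad D(z,z')=\sum_{j=1}^d\ \sum_{\substack{t\in\mu\\ t\text{ between }z_j\text{ and }z'_j}}|z_j-t|.\tag{7}$$
If $0\in\Theta$, then $u^{\mathrm{WT}}(\theta)=\operatorname{loss}(\theta,0)$. In that case an IC rule with $g(0)=0$ is automatically IR.

Taking $\mu=\{1/2\}$ and $\Theta=\{0,(\delta,0,\dots,0)\}$ shows that
$$G_d(\delta,K)\ge\delta/2.\tag{8}$$
This settles $d=1$. Assume from now on that $d\ge2$.

**Peano's Ordering.** Order $\{0,1,2\}^d$ recursively. As the last coordinate takes the values $0,1,2$, run through the list for $d-1$ forward, backward, and forward. The list starts at $(0,\dots,0)$ and ends at $(2,\dots,2)$. By induction, each step from an index $c$ changes one coordinate $j$ by $\pm1$, with a plus sign exactly when $\sum_{l\ne j}c_l$ is even.

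Place $3^d$ equal cubes, called *blocks*, in an array indexed by $c$, with equal gaps between them. Give each block an entry corner and the opposite exit corner. The entry is low in coordinate $j$ exactly when $\sum_{l\ne j}c_l$ is even.

A step in coordinate $j$ preserves this parity for $j$ and reverses it for every other coordinate. The exit of each block therefore faces the entry of the next across one gap. We call the axis-parallel segment joining them a *bridge*.

**The Type Space.** Fix $L\ge1$. For $1\le\ell\le L$, take positive integers $m_\ell$ and $s_\ell$, with $s_\ell$ odd and
$$m_\ell s_\ell\ge3^{d\ell}.\tag{9}$$
We build a grid path $Z_\ell$ from $0$ to the opposite corner of $[0,\sigma_\ell]^d$, together with a multiset $\mu_\ell$ of thresholds in $[0,\sigma_\ell]$. Start with $\sigma_0=0$, $Z_0=\{0\}$, and $\mu_0=\emptyset$. Then proceed recursively.

1. Set $\sigma_\ell=3\sigma_{\ell-1}+2s_\ell$. Divide $[0,\sigma_\ell]$ into three intervals of length $\sigma_{\ell-1}$, separated by two gaps of length $s_\ell$.
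2. Form $\mu_\ell$ from a translate of $\mu_{\ell-1}$ in each interval and $m_\ell$ thresholds at the midpoint of each gap.
3. Form $Z_\ell$ by placing a copy of $Z_{\ell-1}$ in each of the $3^d$ product blocks, reflected to run from entry to exit. Add the integer points on the bridges.

Each $\mu_\ell$ is symmetric about $\sigma_\ell/2$. Consequently, $D$ within any copy agrees with $D$ on $Z_{\ell-1}$.

Let $I(z)$ count the bridge midpoints, of all levels, that the path passes before reaching $z$. On $Z_\ell$ it increases from $0$ to $3^{d\ell}-1$. Within a copy it equals the corresponding count on $Z_{\ell-1}$ plus a constant.

**Lemma 3.** *With thresholds $\mu_\ell$, all $z,z'\in Z_\ell$ satisfy $|I(z)-I(z')|\le2D(z,z')$.*

*Proof.* We use induction on $\ell$; the case $\ell=0$ is trivial. If $z'$ is interior to a level-$\ell$ bridge, move it to the nearer endpoint. This crosses no threshold, so it changes neither $I(z')$ nor $D(z,z')$. We may thus assume that $z'$ lies in a block $Q$.

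*Case 1: $z\in Q$.* Apply the induction hypothesis.

*Case 2: $z$ lies on a level-$\ell$ bridge with an endpoint $e\in Q$.* In every coordinate, $e$ lies between $z$ and $z'$. So (7) gives
$$D(z,z')\ge D(z,e)+D(e,z').$$
The difference $|I(z)-I(e)|$ is 0 or 1. If it is 1, a threshold separates $z$ from $e$, and $D(z,e)\ge1/2$. Combine this with Case 1 for $e$ and $z'$.

*Case 3: neither of the above.* We claim that an entire level-$\ell$ gap lies between $z$ and $z'$ in some coordinate. This is clear if $z$ is in another block. Otherwise $z$ is on a bridge, say in direction $j$, joining two blocks other than $Q$. If the index of $Q$ differs from theirs in a coordinate other than $j$, use that coordinate. If not, $Q$ is the third block in their row, and the other gap in coordinate $j$ separates $z$ from $z'$.

The $m_\ell$ thresholds at the middle of this gap are at distance at least $s_\ell/2$ from $z$ in that coordinate. By (9), $2D(z,z')\ge3^{d\ell}>|I(z)-I(z')|$. ∎

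*Proof of the lower bound in Theorem 1.* Take $\Theta=\delta Z_L$ and $\mu=\mu_L$. By Lemma 3, (7), and (2), the premium
$$g(\delta z)=\frac{\delta\,I(z)}{2q}\tag{10}$$
defines an IC and IR rule. It remains to choose the parameters. Put
$$\kappa_\ell=\begin{cases}\min\{2^\ell,L\},&d=2,\\2^{\min\{\ell,\,L-\ell\}},&d\ge3,\end{cases}\qquad H_L=\begin{cases}L^2,&d=2,\\3,&d\ge3.\end{cases}$$
Summing geometric series shows that
$$\sum_{\ell=1}^L\frac1{\kappa_\ell}\le3,\qquad\sum_{\ell=1}^L\frac{\kappa_\ell}{3^\ell}\le2,\qquad\sum_{\ell=1}^L\frac{\kappa_\ell}{3^{(d-2)(L-\ell)}}\le H_L.$$

Let $m_\ell=\lceil3^\ell/\kappa_\ell\rceil$, and let $s_\ell$ be the least odd integer that is at least $3^{(d-1)\ell}\kappa_\ell$. Then (9) holds, and each rounding costs a factor of at most 2. The number of units, the number $K_L$ of steps in the path, and the side length satisfy
$$\begin{aligned}q&=\sum_\ell2\cdot3^{L-\ell}m_\ell\le12\cdot3^L,\\ K_L&=\sum_\ell(3^d-1)\,3^{d(L-\ell)}s_\ell\le4\cdot3^{d(L+1)},\\ \sigma_L&=\sum_\ell2\cdot3^{L-\ell}s_\ell\le4\cdot3^{(d-1)L}H_L.\end{aligned}$$
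The last type on the path therefore pays a premium of
$$\frac{\delta(3^{dL}-1)}{2q}\ge\frac{\delta\,3^{(d-1)L}}{27}.\tag{11}$$

Choose the largest $L\ge1$ for which
$$4\cdot3^{d(L+1)}\le K\qquad\text{and}\qquad4\delta\,3^{(d-1)L}H_L\le1.$$
Then $\Theta$ lies in $[0,1]^d$ and is $(\delta,K)$-linked. At least one of the two conditions fails for $L+1$.

If the first fails, (11) is $\Omega_d(\delta K^{1-1/d})$. If the second fails, (11) is $\Omega_d(1/H_{L+1})$. This is $\Omega_d(1)$ for $d\ge3$. For $d=2$ it is $\Omega(\log^{-2}(1/\delta))$, since $L\le\log(1/\delta)$.

If no $L\ge1$ meets both conditions, then $K$ or $1/\delta$ is bounded in terms of $d$. In that case $\Phi_d=O_d(\delta)$, and (8) suffices. ∎

Welfare in these auctions is at most $d$. A constant premium is thus a constant fraction of welfare.

## 5 The Premium under Bayesian Incentive Compatibility

Proposition 1 shows that a dominant-strategy premium much larger than $\delta$ requires many allocations. Under Bayesian incentive compatibility, uncertainty about competitors can take their place.

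Assume now that type spaces are fixed, types are independent across agents, and values and payments are integrable. Let $x$, $p$, $u$, $w$, and $\operatorname{loss}$ denote expectations over the other agents' types. Then (1) is *Bayesian incentive compatibility (BIC)*, and $u\ge0$ is *interim IR*.

The benchmark is the Bayesian WT mechanism of Krishna and Perry [11]. It is a Groves mechanism with interim utility $w(\theta)-\inf_\Theta w$. We measure the interim premium $g$ against it. Condition (2), Lemma 1, and Theorems 2 and 3 hold unchanged.

### 5.1 Auctions of Indivisible Items

**Theorem 4.** *Let $\delta$ and $K$ be as in Theorem 1. For an agent with $d$ parameters and a $(\delta,K)$-linked type space, every efficient, BIC, and interim IR mechanism has interim premium at most $C_d\Phi_d(\delta,K)$.*

*There is an auction of $d$ indivisible items to two additive bidders in which such a mechanism has a nonnegative premium that reaches $c_d\Phi_d(\delta,K)$. In that auction, every deterministic, efficient, dominant-strategy IC, and interim IR mechanism has interim premium at most $(2^d-1)d\delta$.*

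*Proof.* The upper bound follows from Lemma 1 and Theorems 2 and 3.

For the lower bound, keep $\Theta$ and $\mu$ from Section 4.3. For each item independently, let Bidder 2's value be $\delta t$, with $t$ drawn uniformly from the multiset $\mu$. Bidder 1's expected loss from a misreport is again (7). Adding the premium of Section 4.3 to her WT payment is therefore BIC and interim IR.

Now consider a deterministic dominant-strategy mechanism. For each type of Bidder 2, Bidder 1 can receive at most $2^d$ bundles. By Proposition 1, welfare minus her utility has oscillation at most $(2^d-1)d\delta$ as her type varies. Taking expectations preserves this bound, and interim IR gives $\inf g\le0$. ∎

The separation carries over to expected revenue. Give Bidder 1 a prior with probability $1/2$ on the last type of the path. Her expected premium is then at least $c_d\Phi_d/2$.

### 5.2 Connected Type Spaces

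On a connected type space, Proposition 1 applies with $N=1$. The last argument then shows that no deterministic, efficient, dominant-strategy IC, and interim IR mechanism improves on Bayesian WT. Whether a BIC mechanism can do so depends on $d$.

**Theorem 5.** *If $d\le2$ and $\Theta$ is connected, no efficient, BIC, and interim IR mechanism charges any type more in expectation than Bayesian WT.*

*For $d\ge3$ this fails in an auction of $d$ indivisible items to two additive bidders. There are a compact connected $\Theta$ and such a mechanism whose premium is nonnegative and reaches $1/50$.*

*Proof.* A connected type space is $(\delta,\infty)$-linked for every $\delta>0$. For $d\le2$, letting $\delta\to0$ in Theorem 4 proves the first claim.

For the second it suffices to treat $d=3$, since further items can be given value zero. Let Bidder 2's values be independent and uniform on $[0,1]$. Then
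$$\operatorname{loss}(\theta,\theta')=\tfrac12\|\theta-\theta'\|^2.$$

Use Peano's ordering in $[0,1]^3$, with blocks and gaps of width $1/5$. For $0\le r\le26$, let $\varphi_r$ scale and reflect the unit cube onto block $r$, sending $\mathbf 0$ to its entry and $\mathbf 1$ to its exit. Set $Y_0=[0,1]^3$. Let $Y_{k+1}$ consist of the sets $\varphi_r(Y_k)$ and the 26 bridges, now taken as full segments.

The $Y_k$ are nested, compact, and connected, and each contains $\mathbf 0$ and $\mathbf 1$. Their intersection $\Theta$ is therefore compact and connected. It is the union of the sets $\varphi_r(\Theta)$ and the bridges.

Define $\tau:\Theta\to[0,1]$ by $\tau(\varphi_r(\theta))=(r+\tau(\theta))/27$, and by $\tau=r/27$ in the interior of the bridge entering block $r$. This recursion is a contraction in the supremum norm, so it has a unique solution. It gives $\tau(\mathbf 0)=0$ and $\tau(\mathbf 1)=1$. Hence $\tau$ is constant on each closed bridge.

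We claim that for every $k\ge0$,
$$|\tau(\theta)-\tau(\theta')|\le25\|\theta-\theta'\|^2+27^{-k}.$$
This is trivial for $k=0$. The induction step has four cases.

- For points in the same block, rescale and use $25/27<1$.
- For points on the same bridge, the left side is zero.
- For a point on a bridge and a point in an adjoining block, move the first to their shared corner. This preserves $\tau$ and does not increase the distance, so the first case applies.
- Otherwise the points lie in disjoint closed cubes or edges of the grid of mesh $1/5$. Their distance is then at least $1/5$.

Letting $k\to\infty$ shows that $g=\tau/50$ satisfies the first condition in (2). The second follows because $g(\mathbf 0)=0$ and $u^{\mathrm{WT}}(\theta)=\operatorname{loss}(\theta,\mathbf 0)$. Finally, $g(\mathbf 1)=1/50$. ∎

## 6 Conclusions and Future Research

For agents with bounded linear values, we determined how much the optimal efficient mechanism can charge beyond WT, up to factors depending only on the number of parameters. With one parameter, the gap size determines the answer. With more, the length of the routes through the type space matters as well. From three parameters on, arbitrarily small gaps can support a constant premium in markets with enough allocations. Under Bayesian incentive compatibility, three indivisible items are enough.

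Our constants $c_d$ and $C_d$ are far apart for large $d$, and closing this gap matters for combinatorial auctions. We also do not know the tight joint dependence on $\delta$ and the number of connected components when components may be continua. Finally, our lower bounds use carefully arranged type spaces. It would be useful to know how large the premium typically is for type spaces learned from bidding data.
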